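# Concurvity in Additive Models with Missing Response at Random: Dimension-Free Bounds for Independent Covariates and Monotone Propensity

Claude

*Autonomous unpublished manuscript*

**Abstract** Covariates that are independent in a population are usually dependent among respondents. This paper asks how much concurvity nonresponse can create in an additive model. Suppose that the covariates are independent and that the response probability is monotone in each of them, as in a linear logistic model. We prove that, among respondents, the variance of any additive function is at least $\kappa$ times the sum of the variances of its components, where $\kappa e^{1-\kappa}$ is the response rate and $\kappa\le1$. The bound holds in every dimension and needs no positivity condition. It is optimal within a factor $e/2$ at every response rate, and $1-\kappa$ is asymptotically exact as the response rate tends to one. We also determine the worst-case order of the reverse bound, and show that the total excess variance inflation is bounded independently of the numbers of covariates and basis functions. Under marginal overlap and further regularity conditions, we obtain convergence rates and selection consistency for marginal imputation with a diverging number of covariates.

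**Keywords:** Additive model, concurvity, missing data, marginal imputation, variance inflation, variable selection.

## 1 Introduction

Let independent and identically distributed observations follow the additive model

$$Y_i=\mu+\sum_{l=1}^p m_l(X_{il})+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The covariate vector $\boldsymbol X=(X_1,\dots,X_p)^\tau$ is always observed, and $r$ indicates whether $Y$ is observed. The response is missing at random, so that $\mathbb P(r=1\mid\boldsymbol X,Y)=\pi(\boldsymbol X)$. The leading example is

$$\pi(\boldsymbol X)=\frac{\exp(\eta_0+\sum_l\eta_lX_l)}{1+\exp(\eta_0+\sum_l\eta_lX_l)}.\tag{2}$$

Write $\rho=\mathbb P(r=1)>0$ for the response rate, $\pi_l(x)=\mathbb P(r=1\mid X_l=x)$ for the marginal propensities, and $Q$ for the law of $\boldsymbol X$ given $r=1$.

Wu, Zhang and Li [1] proposed spline estimators and selection procedures for (1)–(2) that impute from one covariate at a time. Their design conditions are also marginal. This raises a question: does nonresponse affect an additive model only through the marginal propensities, or can it also make the components hard to separate? The second effect, called concurvity, is measured by the infimum $\Lambda_{\min}$ and the supremum $\Lambda_{\max}$ of

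$$\frac{\operatorname{Var}_Q\{\sum_l f_l(X_l)\}}{\sum_l\operatorname{Var}_Q\{f_l(X_l)\}}\tag{3}$$

over all $f_1,\dots,f_p$ for which the denominator is finite and positive.

Donnell, Buja and Stuetzle [2] studied such ratios as variances of additive principal components. Stone [3] bounded them below when the joint density is bounded away from zero and infinity. For $Q$, density comparison gives a bound proportional to $\inf\pi$, which under (2) can be exponentially small in $p$. D'Amour et al. [4] explained why a uniform lower bound on $\pi$ is restrictive in high dimensions. Guo and Zhang [5] obtained dimension-free bounds for pairwise Gaussian copulas, but selection does not preserve this class.

The closest probabilistic work is that of Fei and Ferreira Pinto [6], on fair binary covariates conditioned on an increasing event. They showed that two increasing functions have correlation at least $-\sqrt{1-\rho}$. They also proved a Poincaré inequality, which gives $\Lambda_{\max}\le1/(1-\sqrt{1-\rho})$ in that setting. Chang, Sun and Yu [7] reproved this inequality, up to a factor of two, by induction over nested sections, and our proof uses the same kind of induction. A Poincaré inequality bounds variances from above, however, whereas separating additive components requires a bound from below.

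We give such a lower bound for arbitrary independent covariates and any coordinatewise monotone $\pi$. It depends only on $\rho$, and logistic mechanisms nearly attain it. To our knowledge, no dimension-free bound of this kind was available. For $\Lambda_{\max}$ we obtain the order $\log(1/\rho)$ as $\rho\to0$, in place of $1/\rho$.

Section 2 states the bounds and applies them to marginal imputation. Section 3 evaluates them numerically, and Section 4 lists what remains open. The conditions and proofs are in the Appendix.

## 2 Methodology and Asymptotic Properties

### 2.1 Concurvity among Respondents

For $0\le\rho\le1$, define $\kappa(\rho)\in[0,1]$ by

$$\kappa(\rho)e^{1-\kappa(\rho)}=\rho.\tag{4}$$

This function is increasing, and $\kappa(\rho)\ge\max\{\rho/e,\ 1-\sqrt{2(1-\rho)}\}$.

**Theorem 1.** Suppose that the covariates are independent and $\pi$ is monotone in each coordinate (Conditions (A1)–(A2)). Then, for every $p$,

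$$\kappa(\rho)\le\Lambda_{\min}\le\Lambda_{\max}\le\min\{1/\kappa(\rho),\ 22\log(e/\rho)\}.$$

The denominator of (3) involves $\pi$ only through $\pi_1,\dots,\pi_p$. Theorem 1 therefore shows that the marginal propensities determine the respondents' variance of every additive function, up to factors depending only on the response rate. The next theorem shows how close these factors are to optimal.

**Theorem 2.** Fix $0<\rho<1$. Consider all $p$, all independent covariates with smooth positive densities on $[0,1]$, and all mechanisms (2) with response rate at least $\rho$. Let $\underline\Lambda(\rho)$ be the infimum of $\Lambda_{\min}$ and $\overline\Lambda(\rho)$ the supremum of $\Lambda_{\max}$ over this class. Put $L=\log(1/\rho)$, and define $\theta>0$ by $(1+\theta)e^{-\theta}=\rho$. Then:

(i) $\kappa(\rho)\le\underline\Lambda(\rho)\le\min\{1-\sqrt{1-\rho},\ (1+\theta)^{-1}\}\le(e/2)\kappa(\rho)$.

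(ii) $1-\underline\Lambda(\rho)\sim1-\kappa(\rho)\sim\sqrt{2(1-\rho)}$ as $\rho\to1$.

(iii) $\sqrt L+L/2\le\overline\Lambda(\rho)-1\le C(\sqrt L+L)$ for an absolute constant $C$.

**Remark 1.** Monotonicity cannot be dropped. Let $X_1,X_2$ be independent and uniform on $[0,1]$, and let a unit respond exactly when both or neither of them is below $\epsilon$. Then $\rho\ge1-2\epsilon$, but $\Lambda_{\min}=0$.

### 2.2 Variance Inflation and Weighting

For each $l$, take any finite vector of basis functions of $X_l$ with a finite, nonsingular covariance matrix $\Sigma_{ll}$ under $Q$. Let $\Sigma$ be the joint covariance matrix of these vectors under $Q$, and define

$$T=\sum_{l=1}^p\operatorname{tr}\{(\Sigma^{-1})_{ll}\Sigma_{ll}-I\}.$$

When each $\Sigma_{ll}=I$, this is the sum, over all coefficients, of the variance inflation factor minus one. Theorem 1 bounds each term. In fact the whole sum is bounded.

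**Theorem 3.** Under Conditions (A1)–(A2), for every $p$ and every choice of bases,

$$0\le T\le C\,\frac{1-\rho}{\rho^2},$$

where $C$ is an absolute constant. For each $\rho\in(0,1)$, there is an example with $T=2(1-\rho)/\rho$.

Theorem 1 also determines when respondents can be reweighted to reproduce all marginal distributions. Call $w$ *balancing* if $\mathbb E\{rw(\boldsymbol X)f(X_l)\}=\mathbb Ef(X_l)$ for every $l$ and every bounded $f$. Let $M$ be the infimum of $\mathbb E\{rw(\boldsymbol X)^2\}$ over balancing weights.

**Corollary 1.** Suppose that (A1)–(A2) hold and each $\pi_l(X_l)>0$ almost surely. Put $\chi=\sum_l[\rho\,\mathbb E\{1/\pi_l(X_l)\}-1]$. Then

$$\kappa(\rho)\chi\le\rho M-1\le\chi/\kappa(\rho).$$

In particular, $M<\infty$ if and only if every $1/\pi_l(X_l)$ is integrable.

### 2.3 Estimation and Variable Selection

When the marginal propensities are bounded below, the components can be measured in the population norm. In this form the bound extends to Gaussian copula designs, the type simulated in [1].

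**Theorem 4.** Suppose that $\pi_l\ge\pi_0>0$ for every $l$. Then all square-integrable components satisfy

$$\rho\operatorname{Var}_Q\Big\{\sum_lf_l(X_l)\Big\}\ge\gamma\sum_l\operatorname{Var}\{f_l(X_l)\}\tag{5}$$

in either of the following cases.

(i) Conditions (A1)–(A2) hold, and $\gamma=\pi_0\kappa(\pi_0)$.

(ii) $X_l=\Phi(Z_l)$, where $\Phi$ is the standard normal distribution function and $\boldsymbol Z\sim N(0,\Sigma_z)$ for a correlation matrix with smallest eigenvalue $\omega>0$. The mechanism is (2) with $\max_{l\ge1}|\eta_l|\le b$, and $\gamma=\omega\pi_0^4e^{-1-3b}/16$.

For functions on $[0,1]$, put $\|f\|^2=\int_0^1(f-\int_0^1f)^2$. Let $\mathbf b=(b_1,\dots,b_J)^\tau$ be an orthonormal basis of the splines with equally spaced knots and zero integral. Set

$$\mathbf B_i=(1,\mathbf b(X_{i1})^\tau,\dots,\mathbf b(X_{ip})^\tau)^\tau,\qquad\phi_i(\boldsymbol\beta)=\mathbf B_i(Y_i-\mathbf B_i^\tau\boldsymbol\beta).$$

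The marginal imputation method of [1], here with a common bandwidth $h$, replaces each missing $\phi_i$ by $p^{-1}\sum_l\sum_jW_{lj}(X_{il})\phi_j$, where

$$W_{lj}(x)=\frac{r_jK\{(X_{jl}-x)/h\}}{\sum_kr_kK\{(X_{kl}-x)/h\}}.$$

As usual for imputation by linear smoothers (see Lin and Han [8]), exchanging the sums gives a weighted equation:

$$\sum_jr_j\hat w_j\phi_j(\boldsymbol\beta)=0,\qquad\hat w_j=1+\frac1p\sum_l\sum_i(1-r_i)W_{lj}(X_{il}).\tag{6}$$

Let $\hat m_l$ be the resulting component estimators. Following the smooth-threshold rule of Ueki [9] and [1], we put $\hat\delta_l=\min\{1,\lambda/\|\hat m_l\|\}$ and discard component $l$ when $\hat\delta_l=1$.

**Theorem 5.** Suppose that either case of Theorem 4 holds with constants not depending on $n$, and that Conditions (A3)–(A5) hold. In particular, only $m_1,\dots,m_d$ are nonzero, $d$ is fixed, their smoothness is $s$, $J\asymp n^{1/(2s+1)}$, and $pJ\log n=o(n)$. Then

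$$\max_{l\le p}\|\hat m_l-m_l\|=O_p(n^{-s/(2s+1)}).$$

If also $n^{s/(2s+1)}\lambda\to\infty$ and $2\lambda\le\min_{l\le d}\|m_l\|$, then $\{l:\hat\delta_l<1\}=\{1,\dots,d\}$ with probability tending to one.

**Remark 2.** Theorem 5 allows $p\to\infty$ and $\inf\pi\to0$. It does not use the additional requirement $n^{1/2}\lambda\to0$ of [1], which is incompatible with $n^{s/(2s+1)}\lambda\to\infty$.

## 3 Numerical Results

Table 1 evaluates the formulas in Theorem 2(i). No simulation is involved.

**Table 1.** Bounds on the worst-case value $\underline\Lambda(\rho)$, rounded to three decimals

| Response rate $\rho$ | 0.99 | 0.95 | 0.80 | 0.60 | 0.40 | 0.20 |
|---|---|---|---|---|---|---|
| Lower bound $\kappa(\rho)$ | 0.865 | 0.713 | 0.472 | 0.297 | 0.175 | 0.080 |
| Upper bound | 0.871 | 0.738 | 0.548 | 0.368 | 0.225 | 0.106 |

For a concrete comparison, take independent uniform covariates and mechanism (2) with index $\sum_l(X_l-1/2)$. Then $\rho=1/2$ and $\pi_l\ge\rho/e$.

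(i) Density comparison gives only $\Lambda_{\min}\ge\inf\pi/\sup\pi=e^{-p/2}$. Theorem 1 gives $\Lambda_{\min}>0.23$ for every $p$.

(ii) Inverse probability weights have second moment $\mathbb E(1/\pi)=1+\{2\sinh(1/2)\}^p$, which grows exponentially. In contrast, $\chi\le e\sum_l\operatorname{Var}(\pi_l/\rho)\le e\operatorname{Var}(\pi/\rho)\le e$. Corollary 1 thus gives $M<26$ for every $p$.

## 4 Concluding Remark

For independent covariates and a monotone propensity, the response rate alone limits the concurvity that nonresponse can create. Two quantitative questions remain open. First, we locate $\underline\Lambda(\rho)$ only between $\rho/e$ and $(1+o(1))\rho/2$ as $\rho\to0$. Second, we have not shown that the power $\rho^{-2}$ in Theorem 3 is needed. We conjecture that $T\le2(1-\rho)/\rho$, which would settle both questions. For dependent covariates, our results cover only the setting of Theorem 4(ii).

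## Appendix

Below, $c$ and $C$ are positive constants whose values may change. They are absolute except in the proof of Theorem 5. Expectations without a subscript refer to the population. We use the following conditions.

**(A1)** $X_1,\dots,X_p$ are independent real random variables.

**(A2)** The measurable function $\pi$ takes values in $[0,1]$. For each $l$, it is either nondecreasing in $x_l$ everywhere or nonincreasing in $x_l$ everywhere.

**(A3)** Each $X_l$ has a density on $[0,1]$ lying between fixed positive constants.

**(A4)** For a fixed $d$, $m_l\equiv0$ when $l>d$. The other components have $s\ge1$ continuous derivatives, bounded uniformly in $n$. The splines have a fixed degree at least $s$, $J\asymp n^{1/(2s+1)}$, and $pJ\log n=o(n)$.

**(A5)** For a fixed $\sigma$ and all $t$, $\mathbb E(e^{t\varepsilon}\mid\boldsymbol X)\le e^{\sigma^2t^2/2}$. The kernel $K$ is fixed, bounded, nonnegative, supported on $[-1,1]$, and bounded away from zero on $[-1/2,1/2]$. The bandwidth satisfies $h\le1$ and $nh/\log n\to\infty$.

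Under (A2), we reflect coordinates so that $\pi$ is nondecreasing in each. We repeatedly use Chebyshev's association inequality: two bounded nondecreasing functions of one real random variable have nonnegative covariance.

The map $t\mapsto te^{1-t}$ is an increasing concave bijection of $[0,1]$, so $\kappa$ is increasing and convex. Put $H(a)=e^{1-\kappa(a)}\in[1,e]$. For $0<a<1$, equation (4) gives

$$H(a)=\frac a{\kappa(a)},\qquad\kappa'(a)=\frac{\kappa(a)}{a\{1-\kappa(a)\}},\qquad H'(a)=-\frac1{1-\kappa(a)}.\tag{7}$$

Thus $H$ is concave and $\kappa(a)\ge a/e$. Also, $1-a=\int_0^{1-\kappa(a)}te^t\,dt\ge\{1-\kappa(a)\}^2/2$. These are the bounds stated after (4).

**Proof of Theorem 1.** By truncation, it suffices to consider bounded $f_l$. For a weight $w$ with values in $[0,1]$, define $V(w;G)=\min_t\mathbb E\{w(G-t)^2\}$. If $\boldsymbol X'$ is an independent copy of $\boldsymbol X$, then

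$$\mathbb E(w)\,V(w;G)=\tfrac12\mathbb E\big[w(\boldsymbol X)w(\boldsymbol X')\{G(\boldsymbol X)-G(\boldsymbol X')\}^2\big].\tag{8}$$

Put $V=V(\pi;\sum_lf_l)$ and $S=\sum_lV(\pi;f_l)$, so that (3) equals $V/S$. We first prove, by induction on $p$ and for all $\rho\in[0,1]$, that

$$\rho S\le H(\rho)V\qquad\text{and}\qquad\kappa(\rho)V\le S.\tag{9}$$

If $p=1$ or $\rho\in\{0,1\}$, then $V=S$ and (9) holds. Assume now that $p\ge2$ and $0<\rho<1$.

*Step 1: sections.* Let $G=\sum_{l\ge2}f_l$ and $\pi^x(z)=\pi(x,z)$, where $z=(x_2,\dots,x_p)$. Define

$$a_x=\mathbb E\pi^x,\quad V_x=V(\pi^x;G),\quad S_x=\sum_{l\ge2}V(\pi^x;f_l),\quad u(x)=\mathbb E(\pi^xG)/a_x,$$

with $u(x)=0$ when $a_x=0$. Let $\xi,\xi'$ be independent copies of $X_1$, and introduce the seminorm

$$\|\varphi\|_*^2=\tfrac12\mathbb E\big[a_\xi a_{\xi'}\{\varphi(\xi)-\varphi(\xi')\}^2\big]=\rho^2\operatorname{Var}_Q\varphi(X_1).$$

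The law of total variance under $Q$ gives

$$V=\mathbb EV_\xi+\|f_1+u\|_*^2/\rho,\qquad S\ge\mathbb ES_\xi+\|f_1\|_*^2/\rho.\tag{10}$$

*Step 2: two uses of monotonicity.* By association, $\mathbb E\pi(\xi,z)\,\mathbb E\pi(\xi,z')\le\mathbb E\{\pi(\xi,z)\pi(\xi,z')\}$ for all $z,z'$. Inserting this into (8) for each $f_l$ with $l\ge2$ yields

$$\rho S\le\|f_1\|_*^2+\mathbb E(a_\xi S_\xi).\tag{11}$$

Next, take $x>y$, and put $\nu=\pi^x-\pi^y\ge0$ and $\Delta=u(x)-u(y)$. Then

$$\mathbb E[\nu\{G-u(x)\}]=a_y\Delta,\qquad V_x-V_y=a_y\Delta^2+\mathbb E[\nu\{G-u(x)\}^2].$$

Since $\mathbb E\nu=a_x-a_y$, the Cauchy–Schwarz inequality gives

$$(a_x-a_y)(V_x-V_y)\ge(a_x-a_y)a_y\Delta^2+a_y^2\Delta^2=a_xa_y\Delta^2.$$

The first and last expressions are symmetric in $x,y$. Averaging over $(\xi,\xi')$, we obtain

$$\operatorname{Cov}(a_\xi,V_\xi)\ge\|u\|_*^2.\tag{12}$$

*Step 3: the induction.* Write $\kappa=\kappa(\rho)\in(0,1)$. For any $\varphi_1,\varphi_2$,

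$$\|\varphi_1+\varphi_2\|_*^2\le\frac{\|\varphi_1\|_*^2}{\kappa}+\frac{\|\varphi_2\|_*^2}{1-\kappa}.\tag{13}$$

The induction hypothesis gives $a_xS_x\le H(a_x)V_x$. The concave function $H$ lies below its tangent at $\rho=\mathbb Ea_\xi$. Hence (7) and (10)–(13) give

$$\begin{aligned}\rho S&\le\|f_1\|_*^2+H(\rho)\mathbb EV_\xi+H'(\rho)\operatorname{Cov}(a_\xi,V_\xi)\\&\le H(\rho)\mathbb EV_\xi+\|f_1\|_*^2-\frac{\|u\|_*^2}{1-\kappa}\\&\le H(\rho)\mathbb EV_\xi+\frac{\|f_1+u\|_*^2}{\kappa}=H(\rho)V.\end{aligned}$$

Likewise, $S_x\ge\kappa(a_x)V_x$, and the convex function $\kappa(\cdot)$ lies above its tangent at $\rho$. Therefore

$$S\ge\frac{\|f_1\|_*^2}\rho+\kappa\,\mathbb EV_\xi+\kappa'(\rho)\|u\|_*^2=\kappa\,\mathbb EV_\xi+\frac\kappa\rho\Big(\frac{\|f_1\|_*^2}\kappa+\frac{\|u\|_*^2}{1-\kappa}\Big)\ge\kappa V.$$

This proves (9), and hence $\kappa\le\Lambda_{\min}\le\Lambda_{\max}\le1/\kappa$.

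*Step 4: the logarithmic bound.* Put $L=\log(1/\rho)$, $g=\pi/\rho$ and $g_l=\pi_l/\rho$. Let $A_l=\{x:g_l(x)<1/2\}$, which is a lower set, and let $\alpha_l=\mathbb P(X_l\in A_l)<1$. Define $\psi(t)=t\log t-t+1$ and $D_l=\mathbb E\psi(g_l)$. Relative entropy with respect to a product measure is superadditive, and $\psi>1/7$ on $[0,1/2]$. Thus

$$\sum_lD_l\le\mathbb E(g\log g)\le L,\qquad\alpha_l\le7D_l.\tag{14}$$

Center each $f_l$ under $Q$, and put $S_0=\sum_l\mathbb E_Qf_l^2$, $y_l=f_l1_{A_l}$ and $v_l=f_l-y_l$. For $j\ne l$, association gives $Q(X_j\in A_j\mid X_l)\le\alpha_j$. By Cauchy–Schwarz,

$$\mathbb E_Q\Big(\sum_ly_l\Big)^2\le\sum_l\mathbb E_Q\Big[y_l^2\Big\{1+\sum_{j\ne l}1_{A_j}(X_j)\Big\}\Big]\le(1+7L)S_0.$$

The variables $\zeta_l=v_l(X_l)-v_l(X_l')$ are independent and symmetric. Put $R^2=\sum_l\zeta_l^2$. Since $g_l\ge1/2$ outside $A_l$, we have $\mathbb ER^2\le4S_0$. Given all $|\zeta_l|$, Hoeffding's inequality bounds the probability of $(\sum_l\zeta_l)^2>tR^2$ by $2e^{-t/2}$. Integrating over $t>4L$ gives

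$$\mathbb E\Big\{\Big(\sum_l\zeta_l\Big)^2-4LR^2\Big\}_+\le4\rho^2\,\mathbb ER^2\le16\rho^2S_0.$$

Now $g(\boldsymbol X)g(\boldsymbol X')\le\rho^{-2}$ and $\mathbb E\{g(\boldsymbol X)g(\boldsymbol X')R^2\}\le2S_0$. It follows that

$$2\operatorname{Var}_Q\Big(\sum_lv_l\Big)=\mathbb E\Big\{g(\boldsymbol X)g(\boldsymbol X')\Big(\sum_l\zeta_l\Big)^2\Big\}\le(8L+16)S_0.$$

Combining the two parts, $\operatorname{Var}_Q(\sum_lf_l)\le(18+22L)S_0$. ∎

We will use the following dual form of the upper bound. For $k\in L^2(Q)$,

$$\sum_l\operatorname{Var}_Q\{\mathbb E_Q(k\mid X_l)\}\le\Lambda_{\max}\operatorname{Var}_Q(k).\tag{15}$$

Indeed, the left side equals $\operatorname{Cov}_Q\{k,\sum_l\mathbb E_Q(k\mid X_l)\}$, and Cauchy–Schwarz gives (15).

**Proof of Theorem 2.** Our examples use Bernoulli covariates, linear components and a linear threshold rule for response. Each can be approximated within the stated class. First choose the threshold so that no vertex of the cube lies on it, and replace the rule by a steep logistic function. Then approximate the Bernoulli laws weakly by smooth positive densities. The response rate and the ratio (3) converge at both stages. Since the asserted bounds are continuous in $\rho$, we may start from a slightly larger rate to ensure a response rate of at least $\rho$.

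*Example 1.* Let $p=2$ and $\mathbb P(X_l=1)=\sqrt{1-\rho}$, with response exactly when $X_1+X_2\le1$. The response rate is $\rho$, and the correlation under $Q$ is $-\sqrt{1-\rho}$. For $X_1+X_2$, the ratio (3) is $1-\sqrt{1-\rho}$.

*Example 2.* Let $\mathbb P(X_l=1)=\theta/p$, with response exactly when $N=\sum_lX_l\le1$. If $t=Q(N=1)$, the ratio (3) for $N$ is $(1-t)/(1-t/p)$. As $p\to\infty$, the response rate tends to $(1+\theta)e^{-\theta}$ and $t\to\theta/(1+\theta)$. The ratio tends to $(1+\theta)^{-1}$.

These examples and Theorem 1 give the first two inequalities in (i). For the last, put $t=1-\sqrt{1-\rho}$. Convexity and $e^{-2/e}<1/2$ give $e^{-2t/e}\le1-t/2$. Thus

$$\rho=2t(1-t/2)\ge(2t/e)e^{1-2t/e},$$

so $\kappa(\rho)\ge2t/e$. Part (ii) follows from

$$\frac\theta{1+\theta}\le1-\underline\Lambda(\rho)\le1-\kappa(\rho)\le\sqrt{2(1-\rho)}$$

and $1-\rho\sim\theta^2/2$.

*Example 3.* Let $\mathbb P(X_l=1)=L/(p-1)$ for $l<p$, and $\mathbb P(X_p=1)=\epsilon$. Put $N=\sum_{l<p}X_l$, with response exactly when $N\le(p-1)X_p$. Under $Q$, all covariates vanish when $X_p=0$. When $X_p=1$, the others have their population law. As $\epsilon\to0$, the ratio (3) for $N+\sqrt L\,X_p$ therefore tends to $\mathbb E(N+\sqrt L)^2/(2L)$. As $p\to\infty$, this tends to $1+\sqrt L+L/2$, and the response rate tends to $e^{-L}$.

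This proves the lower bound in (iii). For the upper bound, apply Theorem 1. When $L\le1$, use $1/\kappa(\rho)-1\le e^2\sqrt{2L}$. When $L>1$, use $22(1+L)\le44L$. ∎

**Proof of Theorem 3.** The quantity $T$ is invariant under invertible affine changes within blocks, so take each block centered and orthonormal under $Q$. The eigenvalues $\nu_k$ of $\Sigma$ have mean one and are at least $\rho/e$ by Theorem 1. Hence

$$0\le T=\sum_k\frac{(\nu_k-1)^2}{\nu_k}\le\frac e\rho\sum_{i\ne j}\|\Sigma_{ij}\|_F^2.\tag{16}$$

Use the notation of Step 4, and put $g_{ij}=\mathbb E(g\mid X_i,X_j)$. Bessel's inequality, applied under the product of two marginals of $Q$, gives

$$\sum_{i\ne j}\|\Sigma_{ij}\|_F^2\le\sum_{i\ne j}\mathbb E\frac{(g_{ij}-g_ig_j)^2}{g_ig_j}\le I_1+2I_2,$$

with $0/0=0$. Here $I_1$ is the middle sum with each expectation restricted to $\{X_i\notin A_i,\ X_j\notin A_j\}$, and $I_2$ is that sum restricted to $\{X_i\in A_i\}$.

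For $I_1$, write $g_{ij}-g_ig_j=e_{ij}-(g_i-1)(g_j-1)$, where $e_{ij}=g_{ij}-g_i-g_j+1$. The $e_{ij}$ are the second-order terms in the Hoeffding decomposition of $g$, so

$$\sum_{i<j}\mathbb Ee_{ij}^2\le\operatorname{Var}(g)\le e^L-1.$$

Since $\psi''(t)=1/t$, we have $(t-1)^2/t\le4\psi(t)$ for $t\ge1/2$. By (14),

$$I_1\le16(e^L-1)+32L^2.$$

For $I_2$, fix $i$ and let $z$ denote the other coordinates. Put $\bar F_i(x)=\mathbb P(X_i\ge x)$ and $\bar g(z)=\mathbb Eg(X_i,z)$. Monotonicity gives $\bar g(z)\ge\bar F_i(x)g(x,z)$. When $g_i(x)\bar F_i(x)>0$, the function

$$k_x(z)=\frac{g(x,z)}{g_i(x)\bar g(z)}$$

has $Q$-mean one and is at most $1/\{g_i(x)\bar F_i(x)\}$. Its $Q$-variance therefore has the same upper bound. Moreover, $\mathbb E_Q(k_x\mid X_j)=g_{ij}(x,X_j)/\{g_i(x)g_j(X_j)\}$ for $j\ne i$. Apply (15), multiply by $g_i(x)$, and integrate over $A_i$. This gives

$$I_2\le\Lambda_{\max}\sum_i\mathbb E\frac{1_{A_i}(X_i)}{\bar F_i(X_i)}\le\Lambda_{\max}\sum_i\log\frac1{1-\alpha_i}.$$

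The last step holds because $A_i$ is a lower set and $\bar F_i$ is at least $1-t$ at the $t$-quantile of $X_i$.

If $\alpha_i\le1/2$, the logarithm is at most $2\alpha_i\le14D_i$. Otherwise $D_i>1/14$. In that case put $q_i=Q(X_i\notin A_i)\ge1/2$. Jensen's inequality on the complement of $A_i$ gives $D_i\ge q_i[\log\{q_i/(1-\alpha_i)\}-1]$, so

$$\log\frac1{1-\alpha_i}\le1+\log2+2D_i\le26D_i.$$

Theorem 1 and (14) now give $I_2\le CL(1+L)$. Thus $I_1+2I_2\le C(e^L-1)=C(1-\rho)/\rho$, and (16) proves the bound.

In Example 1, both variance inflation factors equal $1/\rho$, so $T=2(1-\rho)/\rho$. ∎

**Proof of Corollary 1.** Put $k=\rho w-1$ and $t_l=\rho/\pi_l-1$. The weight $w$ is balancing exactly when $\mathbb E_Q(k\mid X_l)=t_l$ for all $l$. In that case $\mathbb E_Qk=0$ and $\rho\,\mathbb E(rw^2)=1+\mathbb E_Qk^2$. Since $\sum_l\mathbb E_Qt_l^2=\chi$, the lower bound follows from (15).

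Conversely, suppose $\chi<\infty$. On sums of $Q$-centered components, consider the functional $\sum_lf_l\mapsto\sum_l\mathbb E_Q(t_lf_l)$. By Theorem 1, it is well defined and has $L^2(Q)$ norm at most $\{\chi/\kappa(\rho)\}^{1/2}$. Its Riesz representer is the required $k$. ∎

**Proof of Theorem 4.** Part (i) follows from Theorem 1, since $\rho\ge\pi_0$ and

$$\rho\operatorname{Var}_Qf_l=\min_t\mathbb E\{\pi_l(f_l-t)^2\}\ge\pi_0\operatorname{Var}f_l.$$

For (ii), put $t=\omega/4$ and write $\boldsymbol Z=\boldsymbol U+\sqrt t\,\boldsymbol\xi$, where $\boldsymbol U\sim N(0,\Sigma_z-tI)$ and $\boldsymbol\xi\sim N(0,I)$ are independent. Given $\boldsymbol U$, the covariates are independent. Changing one covariate changes $\pi$ by a factor of at most $e^b$. Applying (9) conditionally, and then Jensen's inequality, gives

$$\begin{aligned}\rho\operatorname{Var}_Q\Big(\sum_lf_l\Big)&\ge e^{-1-b}\sum_l\mathbb E\big[\{\mathbb E(\pi\mid\boldsymbol U)\}^2\operatorname{Var}(f_l\mid U_l)\big]\\&\ge e^{-1-b}\sum_l\mathbb E\big[\{\mathbb E(\pi\mid U_l)\}^2\operatorname{Var}(f_l\mid U_l)\big].\end{aligned}\tag{17}$$

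Fix $l$, and let $\boldsymbol a=\operatorname{Cov}(\boldsymbol Z_{-l},Z_l)$ and $\Omega=\operatorname{Cov}(\boldsymbol Z_{-l}\mid Z_l)$. The laws of $\boldsymbol Z_{-l}$ given $Z_l=z$ and given $U_l=(1-t)z$ are, respectively,

$$P_1=N(z\boldsymbol a,\Omega),\qquad P_2=N\Big(z\boldsymbol a,\ \Omega-\frac t{1-t}\boldsymbol a\boldsymbol a^\tau\Big).$$

We have $\boldsymbol a^\tau\Omega^{-1}\boldsymbol a=(\Sigma_z^{-1})_{ll}-1\le1/\omega-1$. After standardizing $P_1$, the two laws therefore differ only in one variance $v\in[3/4,1]$. Hence $\int(dP_1/dP_2)^2\,dP_2=v/\sqrt{2v-1}\le2$.

Apply Cauchy–Schwarz to $\pi$ with its $l$th argument fixed at $\Phi(z)$, and use $\pi^2\le\pi$. This yields

$$\pi_0^2\le\pi_l(\Phi(z))^2\le2e^b\,\mathbb E\{\pi\mid U_l=(1-t)z\}.$$

Finally, the maximal correlation of a bivariate normal pair is its absolute correlation (Lancaster [10]). Therefore $\mathbb E\operatorname{Var}(f_l\mid U_l)\ge t\operatorname{Var}f_l$. Substituting these two bounds into (17) proves (5). ∎

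**Proof of Theorem 5.** Divide $[0,1]$ into $\lceil2/h\rceil$ equal cells. By Chernoff's inequality and a union bound, with probability tending to one, every cell in every coordinate contains at least $cnh$ respondents and at most $Cnh$ observations. The conditions on $K$ then give $1\le\hat w_j\le C$ for all $j$.

For the analysis, center the spline blocks of $\mathbf B_i$ under $Q$. This changes only the intercept. By (5) and (A3), $\mathbb E(r\mathbf B\mathbf B^\tau)\succeq cI$. Equivalence of norms for polynomials on each knot interval gives $|\mathbf b(x)|^2\le CJ$, so $|\mathbf B_i|^2\le CpJ$.

We use the matrix Chernoff inequality (Tropp [11]) in the following form. Suppose independent positive semidefinite $N\times N$ matrices have norms at most $R$, and their expected sum is at least $aI$. Then their sum is at least $aI/2$ with probability at least $1-Ne^{-a/(8R)}$. Since $pJ\log n=o(n)$ and $\hat w_j\ge1$, it follows that, with probability tending to one,

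$$\hat\Gamma=n^{-1}\sum_jr_j\hat w_j\mathbf B_j\mathbf B_j^\tau\succeq cI.$$

We work on these events, which depend only on the $(\boldsymbol X_i,r_i)$.

Each nonzero $m_l$ has a spline approximation with uniform error at most $CJ^{-s}$ (de Boor [12]). Thus $Y_j=\mathbf B_j^\tau\boldsymbol\beta^0+R_j+\varepsilon_j$ with $|R_j|\le CJ^{-s}$. By (6),

$$\hat{\boldsymbol\beta}-\boldsymbol\beta^0=\hat\Gamma^{-1}\frac1n\sum_jr_j\hat w_j\mathbf B_jR_j+\hat\Gamma^{-1}\frac1n\sum_jr_j\hat w_j\mathbf B_j\varepsilon_j=:\boldsymbol e_1+\boldsymbol e_2.$$

Weighted least squares is a projection, so $\boldsymbol e_1^\tau\hat\Gamma\boldsymbol e_1\le n^{-1}\sum_jr_j\hat w_jR_j^2$. Hence $|\boldsymbol e_1|\le CJ^{-s}$.

Given all $(\boldsymbol X_i,r_i)$, the errors are independent and satisfy (A5), because the response is missing at random. For a unit vector $\boldsymbol v$, the variable $\boldsymbol v^\tau\boldsymbol e_2$ is therefore conditionally sub-Gaussian with variance proxy at most $C\boldsymbol v^\tau\hat\Gamma^{-1}\boldsymbol v/n\le C/n$. Take a $1/2$-net of at most $5^J$ points on the unit sphere of each block. A union bound over these nets gives

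$$\max_l\|\hat m_l-m_l\|=O_p\Big(J^{-s}+\sqrt{(J+\log p)/n}\Big)=O_p(n^{-s/(2s+1)}).$$

Under the conditions on $\lambda$, this maximum is less than $\lambda$ with probability tending to one. On that event, $\|\hat m_l\|>\lambda$ exactly when $l\le d$. ∎
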